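# Persistent Drift in Quantized Decentralized Learning over Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the quantized push-sum method of Taheri, Mokhtari, Hassani and Pedarsani, each node transmits the quantized difference between its model and its neighbors' copy of that model. We ask whether these messages tend to zero when gradients are exact and the step size $\alpha$ is a small constant. For convex local losses with a bounded solution set they do, on every strongly connected graph. For non-convex losses we prove a dichotomy: the messages vanish for all losses if and only if the weight matrix is reversible. With the usual out-degree weights, a single one-way link destroys reversibility, and the worst-case long-run message size is then $\Theta(\alpha^2)$. The cause is a drift along the set of minimizers, which obeys an explicit differential equation that does not depend on the quantizer. In decentralized principal component analysis of rank at least two, the learned factor rotates forever, on every non-reversible network and for almost every data set.

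## 1 Introduction

Decentralized learning lets $n$ nodes train one model without pooling their data. Node $i$ knows a loss $f_i:\mathbb R^d\to\mathbb R$, and the common goal is to minimize

$$f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

The nodes alternate local gradient steps with weighted averaging. When links are one-way, the averaging is usually done by push-sum. Taheri et al. (2020) reduced its communication cost by quantizing the *difference* between each model and the copy held by the neighbors. Their quantizers have bounded relative error, so the quantization noise disappears if these differences tend to zero.

They proved that this happens in the gossip problem. For optimization, they bound the quantization error by a multiple of the step size and show that the gradient of $f$ becomes small. Sampling noise can of course keep the nodes moving. But suppose that every node uses its full gradient. *Do the messages then vanish?*

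Small gradients do not answer this question, because a model can move forever through a region of small gradient. We show that on directed graphs it does so, even in standard problems. Our contributions are as follows.

- We characterize the networks on which the messages vanish for all smooth losses: they are exactly those with reversible weights. On every other network the worst-case mean-square message size is $\Theta(\alpha^4)$, even when $f$ is convex. Convexity of each $f_i$ removes the effect.
- We derive the motion along a manifold of minimizers. It takes place over $1/\alpha^2$ rounds, which is the length of a run under the usual tuning $\alpha\asymp1/\sqrt T$. The network therefore changes the returned model by a non-vanishing amount, while the quantizer does not.
- For low-rank factorization we solve this motion in closed form. It is a rotation generated by commutators of the local covariance matrices.

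Exact communication is a special case. To our knowledge, the dichotomy and the drift are new in that case too.

**Notation.** The vectors of the $n$ nodes are stacked as the rows of an $n\times d$ array. The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for such arrays, and the operator norm for $n\times n$ matrices. The array $\partial f(Z)$ has rows $\nabla f_i(z_i)$, and $\mathbf 1x$ has all rows equal to $x$.

### 1.1 Prior Work

**Decentralized optimization over undirected graphs.** With symmetric weights, decentralized gradient descent is gradient descent on a penalized objective (Yuan et al., 2016). Zeng and Yin (2018) used this to prove convergence of the iterates for Kurdyka–Łojasiewicz losses. Theorem 5.3(a) extends their conclusion, for analytic losses, to quantized push-sum with reversible weights. Theorem 5.3(b) shows that it extends to no other weights. Versini et al. (2026) expand the bias of decentralized SGD to first order in the step size.

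**Learning over directed graphs.** Push-sum is due to Kempe et al. (2003). Its combination with gradient steps was analyzed by Nedić and Olshevsky (2015) for convex losses and by Tatarenko and Touri (2017) for non-convex losses, both with diminishing steps. For constant steps, Assran et al. (2019) bound averaged gradient norms, and Choi et al. (2023, 2024) treat strongly convex $f$. Gradient tracking, which exchanges a second vector, does converge on directed graphs (Daneshmand et al., 2020).

**Quantized communication.** Difference coding appears in Carli et al. (2010) and Koloskova et al. (2019). Toghani and Uribe (2022) extended the method of Taheri et al. to arbitrary compression ratios. Their non-convex guarantee also concerns gradient norms.

**Motion along minimizers.** Reducing a perturbed gradient method to a slow equation on the set of minimizers goes back to Katzenberger (1991); Li et al. (2022) applied it to SGD. Lie brackets of gradients, which underlie our drift, arise for sequential training in Dherin (2023). In physics, Fruchart et al. (2021) showed that non-reciprocal coupling can produce steady motion along a continuous symmetry. The drift studied here needs neither noise nor an ordering of updates.

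## 2 Network Model

Node $i$ gives weight $a_{ij}\ge0$ to node $j$. For $i\ne j$, this weight is positive exactly when there is a link from $j$ to $i$.

**Assumption 1 (Graph and weights).** The graph is strongly connected, and $A=(a_{ij})$ is column stochastic with positive diagonal.

**Proposition 2.1** (see Taheri et al., 2020, Proposition 2.1). *There are a positive stochastic vector $\phi=A\phi$ and constants $C_0,\delta>0$, $\lambda\in(0,1)$ such that, for all $s\ge0$ and all $i$,*

$$B_s:=A^s-\phi\mathbf 1^T\ \text{ satisfies }\ \|B_s\|\le C_0\lambda^s,\qquad [A^s\mathbf 1]_i\ge\delta.\tag{2}$$

We call $A$ **reversible** if $a_{ij}\phi_j=a_{ji}\phi_i$ for all $i,j$. With $\Phi=\operatorname{diag}(\phi)$, define

$$K=(n\Phi)^{-1}\sum_{s\ge1}B_s.\tag{3}$$

**Proposition 2.2.** *$K$ is symmetric if and only if $A$ is reversible. If $A$ is not reversible, there are $p,q\perp\mathbf 1$ with $p^T(K-K^T)q\neq0$.*

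**Example 1.** Let $a_{ij}=1/d_j^{\rm out}$ on all links and self-loops. If every link is two-way, then $\phi_i\propto d_i^{\rm out}$ and $A$ is reversible. If some link is one-way, $A$ is not reversible.

**Example 2.** Use these weights on the ring $1\to2\to\dots\to n\to1$. On the eigenvector of the cyclic shift with eigenvalue $\zeta\ne1$, the matrix $K$ acts by $\frac{1+\zeta}{1-\zeta}=\sum_{k=1}^{n-1}(1-\frac{2k}n)\zeta^k$. Hence $K_{ii}=0$ and $K_{ij}=1-\frac2n\,((i-j)\bmod n)$ for $i\ne j$. Here $K$ is antisymmetric, and reversing the ring changes its sign.

## 3 Push-sum for Directed Graphs

We first explain the role of $K$. If the local gradients were frozen at an array $G$, push-sum would place the nodes at offsets $-\alpha KG$ from their average. For a given average $x$, the self-consistent positions therefore solve

$$Z=\mathbf 1x-\alpha K\,\partial f(Z).\tag{4}$$

If the gradients are $L$-Lipschitz and $\alpha L\|K\|\le\frac12$, the right side is a contraction in $Z$. Call its fixed point $Z_\alpha(x)$, and define the **effective gradient**

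$$v_\alpha(x)=\tfrac1n\mathbf 1^T\partial f(Z_\alpha(x)).$$

Wherever the first three derivatives of the losses are bounded, Taylor expansion gives

$$v_\alpha=\nabla f-\alpha\beta+O(\alpha^2),\qquad \beta:=\frac1n\sum_{i,j}K_{ij}\nabla^2f_i\,\nabla f_j.\tag{5}$$

The symmetric part of $K$ contributes a gradient to $\beta$. The antisymmetric part contributes the brackets $\nabla^2f_i\nabla f_j-\nabla^2f_j\nabla f_i$, which need not be gradients and can drive circulation. Lemma A.1 shows that the average of the nodes follows $-v_\alpha$, with an error controlled by $\alpha$ times the recent mean gradients, for every admissible quantizer.

## 4 Quantized Push-sum for Directed Graphs

We study Algorithm 2 of Taheri et al. (2020) with full gradients. The arrays $X(1)$ and $\hat X(1)$ are arbitrary and deterministic. The quantizer acts row by row, and we shift the time index of $W,y,Z$ by one:

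$$\begin{aligned}
Q(t)&=Q\big(X(t)-\hat X(t)\big), & \hat X(t+1)&=\hat X(t)+Q(t),\\
W(t)&=X(t)+(A-I)\hat X(t+1), & y(t)&=A^t\mathbf 1,\\
z_i(t)&=w_i(t)/y_i(t), & X(t+1)&=W(t)-\alpha\,\partial f(Z(t)).
\end{aligned}\tag{6}$$

The rows of $Q(t)$ are the **messages**, and $z_i(t)$ is the model of node $i$. With exact communication, (6) is gradient-push and $Q(t+1)=X(t+1)-X(t)$. We write $\bar x(t)=\frac1n\mathbf 1^TX(t)$.

## 5 Convergence Analysis

The proofs are in the Appendix.

**Assumption 2 (Quantizer).** Conditionally on the past, $\mathbb E\|Q(u)-u\|^2\le\omega^2\|u\|^2$, where

$$\omega\Gamma<1,\qquad\Gamma:=\|A-2I\|+\sum_{s\ge0}\|(A-I)^2A^s\|\ \ge1.$$

The condition of Taheri et al. implies this one. With $\gamma=\|A-I\|$ and $\kappa=C_0/(1-\lambda)$, they require $\omega^{-2}\ge6(1+\gamma^2)(1+6\kappa^2)$. Since $\Gamma\le1+\gamma+2\gamma\kappa$, this gives $\omega^2\Gamma^2\le\frac12$.

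Any $\omega<1$ is covered after replacing $A$ by $I+\eta(A-I)$, following Toghani and Uribe (2022). Then $\Gamma\le1+\eta(\gamma+\gamma^2\kappa)$, and reversibility is unaffected.

We call the quantizer **sure** if $\|Q(u)-u\|\le\omega\|u\|$ for every realization. Examples are exact communication, top-$k$, and the $s$-level random quantizer used by Taheri et al., with $\omega=\sqrt d/s$.

**Assumption 3 (Losses).** Each $\nabla f_i$ is $L$-Lipschitz and bounded in norm by $D$, and $f$ is bounded below.

Assumptions 1–3 are in force unless stated otherwise, and every theorem holds for all sufficiently small $\alpha>0$. This threshold and the positive constants $c,C$ may depend on $A$, $\omega$, the losses and the initial state. They do not depend on time or on the particular quantizer, and $c,C$ do not depend on $\alpha$.

**Theorem 5.1 (All networks).** *For all $T\ge1$,*

$$\sum_{t=1}^T\mathbb E\|Q(t)\|^2\le C(1+\alpha^4T).$$

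The next two theorems determine when the term $\alpha^4T$ is needed.

**Theorem 5.2 (Convex objectives).** *Suppose that each $f_i$ is convex and that the set of minimizers of $f$ is nonempty and bounded. Then $\sum_{t\ge1}\mathbb E\|Q(t)\|^2\le C$, and $Z(t)$ converges almost surely.*

**Theorem 5.3 (Non-convex objectives).**

*(a) If $A$ is reversible, then $\sum_{t\ge1}\mathbb E\|Q(t)\|^2\le C$. If in addition the $f_i$ are real analytic, $f$ is coercive and the quantizer is sure, then $Z(t)$ converges.*

*(b) If $A$ is not reversible, there are real analytic losses on $\mathbb R^3$, satisfying Assumption 3 and with $f$ convex, such that for every initial state and every admissible quantizer,*

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|Q(t)\|^2\ge c\,\alpha^4.$$

**Remark 1.** Taheri et al. allow gradient noise and bound the mean-square quantization error by $O(\alpha^2)$. With full gradients, its long-run average is $O(\alpha^4)$ by Theorem 5.1. By Theorem 5.3(b), this order is attained on every non-reversible network by any quantizer that meets its error bound with equality and has $\omega>0$.

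We next describe the motion that sustains the messages. Let the $f_i$ be $C^\infty$. A **minimum manifold** is a compact connected smooth submanifold $\mathcal M\subset\mathbb R^d$ without boundary, on which $\nabla f=0$ and $\nabla^2f$ is positive semidefinite with kernel equal to the tangent space. Let $\Pi_\theta$ be the orthogonal projection onto the tangent space at $\theta$, and put

$$V(\theta)=\Pi_\theta\,\beta(\theta).$$

**Theorem 5.4 (Drift along minimizers).** *Suppose that the gradient flow of $f$ from $\bar x(1)$ converges to a point $\theta_0$ of a minimum manifold $\mathcal M$. Let $\theta'(\tau)=V(\theta(\tau))$ with $\theta(0)=\theta_0$.*

*(a) For all $0<\tau_0<\tau_1$, as $\alpha\to0$,*

$$\max_i\ \max_{\tau_0\le\alpha^2t\le\tau_1}\|z_i(t)-\theta(\alpha^2t)\|\to0\quad\text{in probability.}$$

*(b) If the quantizer is sure and $V$ has no zero on $\mathcal M$, then for all sufficiently large $t$ we have $\operatorname{dist}(\bar x(t),\mathcal M)\le C\alpha$ and*

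$$\|\bar x(t+1)-\bar x(t)\|\ge c\alpha^2,\qquad c\alpha^2\le\|Q(t)\|+\|Q(t+1)\|\le C\alpha^2.\tag{7}$$

**Remark 2.** The non-convex theorem of Taheri et al. uses $\alpha=\sqrt n/(L\sqrt T)$. With this choice, $z_i(T)$ tends to $\theta(n/L^2)$ as $T\to\infty$, whereas centralized gradient descent tends to $\theta_0$. By Example 2, reversing a directed ring runs the flow of $V$ backwards.

Finally, we apply this to principal component analysis. Node $i$ holds a positive definite $m\times m$ covariance matrix $M_i$ and the loss

$$f_i(\Theta)=\tfrac14\|\Theta\Theta^T-M_i\|_F^2,\qquad\Theta\in\mathbb R^{m\times k},\quad2\le k\le m.$$

Let $\bar M=\frac1n\sum_iM_i$ have eigenvalues $\mu_1\ge\dots\ge\mu_m$, and set $\mu_{m+1}=0$. Put $N_i=M_i-\bar M$. Assumption 3 is not imposed in the next theorem.

**Theorem 5.5 (Principal component analysis).** *Let $\mu_k>\mu_{k+1}$ and let the quantizer be sure. Suppose that the gradient flow from $\bar x(1)$ converges to a global minimizer $\Theta_0$. Then Theorem 5.4(a) holds with $\theta(\tau)=\Theta_0e^{\tau\Omega}$, where $\Omega$ is the skew-symmetric solution of*

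$$\Theta_0^T\Theta_0\,\Omega+\Omega\,\Theta_0^T\Theta_0=\frac1n\,\Theta_0^T\Big(\sum_{i,j}K_{ij}(N_iN_j-N_jN_i)\Big)\Theta_0.\tag{8}$$

*If $A$ is reversible, then $\Omega=0$. Otherwise, for Lebesgue-almost every $(M_1,\dots,M_n)$, we have $\Omega\ne0$ at every global minimizer, and (7) holds for all large $t$. In particular, the iterates then do not converge.*

## 6 A Worked Example

In place of simulations we give an instance that can be computed by hand. Take the ring $1\to2\to3\to1$ with $m=k=2$ and $\bar M=I$. Let

$$N_1=\tfrac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad N_2=\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad N_3=-N_1-N_2.$$

Start every node at the global minimizer $\Theta_0=I$. By Example 2, equation (8) reads $2\Omega=\frac23(N_2N_1-N_1N_2)$, so

$$\Omega=\frac16\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

To leading order, the factor makes one full turn every $12\pi/\alpha^2$ rounds, while $\Theta\Theta^T$ stays close to $I$. On the reversed ring it turns the other way. With two-way links, $\Omega=0$.

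## 7 Conclusion and Future Work

Reversibility is the exact condition under which the messages of quantized push-sum vanish for all smooth losses. Without it, the model can circulate through the set of minimizers while the loss appears to have converged. Our results concern full gradients, a fixed graph and small constant steps, and our lower bounds use non-isolated minimizers. It remains open how the drift combines with sampling noise, where a biased quantizer may contribute at the same order.

# Appendix: Proofs

### Notation

Write $\|\xi\|_*=(\mathbb E\|\xi\|^2)^{1/2}$ and $\Delta\xi(t)=\xi(t)-\xi(t-1)$. Set

$$\begin{aligned}
U(t)&=X(t)-\hat X(t), & E(t)&=Q(t)-U(t),\\
G(t)&=\partial f(Z(t)), & g(t)&=\tfrac1n\mathbf 1^TG(t),\\
R(t)&=Z(t)-\mathbf 1\bar x(t)+\alpha KG(t), & r(t)&=g(t)-v_\alpha(\bar x(t)),\\
P(t)&=Z(t)-(n\Phi)^{-1}W(t), & \mathcal G_T&=\textstyle\sum_{t\le T}\mathbb E\|g(t)\|^2.
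\end{aligned}$$

All second moments are finite by induction. Assumption 2 gives $\|E(t)\|_*\le\omega\|U(t)\|_*$, and hence

$$(1-\omega)\|U(t)\|_*\le\|Q(t)\|_*\le2\|U(t)\|_*.\tag{9}$$

Since $\hat X(t+1)=X(t)+E(t)$, the iteration (6) gives

$$W(t)=AX(t)+(A-I)E(t),\qquad X(t+1)-X(t)=U(t+1)+E(t).\tag{10}$$

Averaging over the nodes,

$$\bar x(t+1)=\bar x(t)-\alpha g(t),\qquad\alpha\|g(t)\|\le\|U(t+1)\|+\|E(t)\|.\tag{11}$$

We always take $\alpha\le\min\{1,1/(4L)\}$ and $\alpha L\|K\|\le\frac12$. By the contraction (4), the map $Z_\alpha$ is $2\sqrt n$-Lipschitz, $v_\alpha$ is $2L$-Lipschitz, and $\|Z(t)-Z_\alpha(\bar x(t))\|\le2\|R(t)\|$. Also $\|Z_\alpha(x)-\mathbf 1x\|\le C\alpha$. Therefore

$$\|r(t)\|\le C\|R(t)\|,\qquad\|v_\alpha(x)-\nabla f(x)\|\le C\alpha.\tag{12}$$

For any $F$ with $2L$-Lipschitz gradient, the descent lemma and polarization give

$$F(\bar x(t+1))\le F(\bar x(t))-\frac\alpha2\|\nabla F(\bar x(t))\|^2-\frac\alpha4\|g(t)\|^2+\frac\alpha2\|g(t)-\nabla F(\bar x(t))\|^2.\tag{13}$$

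## A Proof of Theorem 5.1: Message Size on All Networks

The key fact is that the messages respond to the mean gradient and to *changes* in the local gradients. The local gradients themselves do not tend to zero.

**Lemma A.1.** *There is $\rho\in(0,1)$, depending only on $A$ and $\omega$, such that for all $t\ge1$,*

$$\|U(t+1)\|_*+\|R(t)\|_*+\|r(t)\|_*\le C\rho^t+C\alpha\sum_{s=1}^t\rho^{t-s}\|g(s)\|_*.\tag{14}$$

*For a sure quantizer, the same bound holds on every sample path with $\|\cdot\|$ in place of $\|\cdot\|_*$.*

*Proof.* By (6) and (10),

$$X(t)=A^{t-1}X(1)+\sum_{s=1}^{t-1}A^{t-1-s}\big[(A-I)E(s)-\alpha G(s)\big],\tag{15}$$

and $U(t+1)=(A-I)X(t)+(A-2I)E(t)-\alpha G(t)$. Substitute (15) and sum the gradient terms by parts:

$$\begin{aligned}
U(t+1)={}&(A-I)B_{t-1}X(1)+(A-2I)E(t)+\sum_{s=1}^{t-1}(A-I)^2A^{t-1-s}E(s)\\
&-\alpha\Big[n\phi\,g(t)+B_{t-1}G(1)+\sum_{s=2}^tB_{t-s}\Delta G(s)\Big].
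\end{aligned}\tag{16}$$

By Assumption 2 and dominated convergence, there is $\rho\in(\lambda,1)$ with $\omega\Gamma_\rho<1$, where

$$\Gamma_\rho=\rho^{-1}\|A-2I\|+\sum_{s\ge0}\rho^{-s-2}\|(A-I)^2A^s\|.$$

Fix $T$. For a sequence $\xi$, let $S_\xi=\sum_t\rho^{-t}\|\xi(t)\|_*$. The sum runs over $1\le t\le T+1$ for $U$, over $2\le t\le T$ for differences, and over $1\le t\le T$ otherwise. Multiply (16) by $\rho^{-t-1}$, take norms and sum. By (2),

$$(1-\omega\Gamma_\rho)S_U\le C+C\alpha(S_g+S_{\Delta G}).\tag{17}$$

Next, $\Delta W(t)=U(t+1)+E(t)+\alpha\Delta G(t)$, so $S_{\Delta W}\le2S_U+\alpha S_{\Delta G}$. Also $\|W(t)\|_*\le C+S_{\Delta W}$ for $t\le T$. By (2), $|1/y_i(t)-1/(n\phi_i)|\le C\lambda^t$, so

$$\|P(t)\|\le C\lambda^t\|W(t)\|.\tag{18}$$

Thus $S_P\le C(1+S_{\Delta W})$, and

$$S_{\Delta G}\le LS_{\Delta Z}\le C(S_{\Delta W}+S_P)\le C(1+S_U)+C\alpha S_{\Delta G}.$$

For small $\alpha$ this gives $S_{\Delta G}\le C(1+S_U)$. Inserting it in (17) and absorbing once more, we obtain

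$$S_U+S_P\le C(1+\alpha S_g).\tag{19}$$

To bound $R$, substitute $X(t)=W(t)-\alpha G(t)-U(t+1)-E(t)$ in the first identity of (10):

$$(I-A)W(t)=-\alpha AG(t)-AU(t+1)-E(t).$$

Multiply on the left by $(n\Phi)^{-1}\sum_{s\ge0}B_s$. We have $B_sA=B_{s+1}$, $\sum_{s\ge0}B_s(I-A)=I-\phi\mathbf 1^T$ and $\mathbf 1^TW(t)=n\bar x(t)$. The left side therefore becomes $Z(t)-P(t)-\mathbf 1\bar x(t)$, and the first term on the right becomes $-\alpha KG(t)$. Hence

$$\|R(t)\|\le C\big(\|U(t+1)\|+\|E(t)\|+\|P(t)\|\big).\tag{20}$$

By (12), (19) and (20), $S_U+S_R+S_r\le C(1+\alpha S_g)$. Keep the last term of each sum on the left and multiply by $\rho^T$. This is (14) at time $T$.

Randomness entered only through $\|E(t)\|_*\le\omega\|U(t)\|_*$, so the argument applies pathwise to a sure quantizer. ∎

Define $b(t)>0$ by $b(t)^2=\rho^t/\alpha^2+\sum_{s<t}\rho^{t-s}\|g(s)\|^2$. Applying Cauchy–Schwarz to (14) gives

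$$\mathbb E\big(\|U(t+1)\|^2+\|R(t)\|^2+\|r(t)\|^2\big)\le C\alpha^2\,\mathbb E\big(\|g(t)\|^2+b(t)^2\big).\tag{21}$$

For a sure quantizer this holds without expectations. Summing and using (9),

$$\sum_{t\le T}\mathbb E\big(\|Q(t)\|^2+\|R(t)\|^2+\|r(t)\|^2\big)\le C(1+\alpha^2\mathcal G_T).\tag{22}$$

Now use (13) with $F=f$. By (12), its last term is at most $\alpha\|r(t)\|^2+C\alpha^3$. Since $f$ is bounded below,

$$\frac\alpha4\mathcal G_T\le C+C\alpha(1+\alpha^2\mathcal G_T)+C\alpha^3T.$$

For small $\alpha$ it follows that

$$\mathcal G_T\le C/\alpha+C\alpha^2T.\tag{23}$$

Substituting (23) in (22) proves the theorem. ∎

## B Proof of Theorem 5.2: Convex Objectives

Here $f$ is coercive. On a sufficiently large sphere about the origin, $\langle\nabla f(x),x\rangle\ge f(x)-f(0)\ge1$. By (12), $\langle v_\alpha(x),x\rangle>0$ on this sphere for small $\alpha$. Brouwer's theorem then gives a zero of $v_\alpha$ inside it.

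Let $x^\star$ be any zero of $v_\alpha$. Put $Z^\star=Z_\alpha(x^\star)$ and $H=G(t)-\partial f(Z^\star)$. Then $\mathbf 1^TH=ng(t)$, so $\|H\|^2\ge n\|g(t)\|^2$. Convexity and smoothness give $\langle H,Z(t)-Z^\star\rangle\ge\|H\|^2/L$. Therefore

$$\begin{aligned}
n\langle g(t),\bar x(t)-x^\star\rangle&=\langle H,\ Z(t)-Z^\star+\alpha KH-R(t)\rangle\\
&\ge\frac{\|H\|^2}{2L}-\|H\|\|R(t)\|\ \ge\ \frac n{4L}\|g(t)\|^2-L\|R(t)\|^2.
\end{aligned}$$

By (11),

$$\|\bar x(t+1)-x^\star\|^2\le\|\bar x(t)-x^\star\|^2-\frac\alpha{4L}\|g(t)\|^2+2\alpha L\|R(t)\|^2.\tag{24}$$

Take the zero inside the sphere, sum (24) and use (22). This gives $\mathcal G_\infty\le C/\alpha$, and (22) then bounds the messages.

Almost surely, the sequences $g,R,r$ are square-summable. On this event, (24) shows that $\|\bar x(t)-x^\star\|$ converges for every zero $x^\star$. So $\bar x(t)$ has a cluster point, which is a zero because $v_\alpha(\bar x(t))=g(t)-r(t)\to0$. Taking it as $x^\star$ gives $\bar x(t)\to x^\star$. Since $R(t)\to0$, we conclude that $Z(t)\to Z_\alpha(x^\star)$. ∎

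## C Proof of Theorem 5.3: Non-convex Objectives

**Proof of Proposition 2.2.** For $s\ge1$ we have $B_s=B_1^s$, so $n\Phi K=(I-B_1)^{-1}-I$. This matrix is self-adjoint for the inner product $u^T\Phi^{-1}u'$ if and only if $B_1$ is. The first property says that $K$ is symmetric. The second says that $\Phi^{-1}A-\mathbf 1\mathbf 1^T$ is symmetric, which is reversibility.

Moreover, $K\phi=0$, $\phi^TK=0$ and $\mathbb R^n=\mathbf 1^\perp\oplus\mathbb R\phi$. So if the bilinear form $K-K^T$ vanishes on $\mathbf 1^\perp$, it vanishes everywhere. ∎

**Part (a).** With $Z=Z_\alpha(x)$ and $G=\partial f(Z)$, define

$$F_\alpha(x)=\frac1n\sum_if_i(z_i)+\frac\alpha{2n}\langle G,KG\rangle.$$

Change $x$ by $h$. The resulting increments $Z'$ and $G'$ are $O(\|h\|)$, and $Z'=\mathbf 1h-\alpha KG'$. Since $K$ is symmetric,

$$n\big(F_\alpha(x+h)-F_\alpha(x)\big)=\langle G,Z'\rangle+\alpha\langle G,KG'\rangle+O(\|h\|^2)=n\langle v_\alpha(x),h\rangle+O(\|h\|^2).$$

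Thus $\nabla F_\alpha=v_\alpha$ exactly. Also $|F_\alpha-f|\le C\alpha$. With $F=F_\alpha$, the last term of (13) is $\frac\alpha2\|r(t)\|^2$. Summing and using (22) gives $\mathcal G_\infty\le C/\alpha$, and (22) then bounds the messages.

For convergence we use Theorem 3.2 of Absil et al. (2005). It states that if $\Psi$ is real analytic, $\Psi(\xi_t)$ is strictly decreasing, and

$$\Psi(\xi_t)-\Psi(\xi_{t+1})\ge\sigma\|\nabla\Psi(\xi_t)\|\,\|\xi_{t+1}-\xi_t\|$$

for a fixed $\sigma>0$, then either $\|\xi_t\|\to\infty$ or $\xi_t$ converges.

Take $\xi_t=(\bar x(t),b(t))$ and $\Psi(x,b)=F_\alpha(x)+\alpha b^2/8$. This function is analytic, by the implicit function theorem applied to (4). We have $b(t+1)^2=\rho(b(t)^2+\|g(t)\|^2)$. So (13) and the pathwise form of (21) give, for small $\alpha$,

$$\Psi(\xi_t)-\Psi(\xi_{t+1})\ge c\alpha\big(\|v_\alpha(\bar x(t))\|^2+\|g(t)\|^2+b(t)^2\big)>0.$$

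Furthermore, $\|\nabla\Psi(\xi_t)\|\le\|v_\alpha(\bar x(t))\|+b(t)$ and $\|\xi_{t+1}-\xi_t\|\le C(\|g(t)\|+b(t))$. Hence the cited theorem applies. Since $\Psi$ is coercive, $\xi_t$ is bounded and therefore converges. As $R(t)\to0$, so does $Z(t)$.

**Part (b).** Take $p,q$ from Proposition 2.2 and put $u_i=(p_i,q_i)\in\mathbb R^2$. Write $x=(\vartheta,s)\in\mathbb R\times\mathbb R^2$, and let $O_\vartheta$ be the rotation of the plane by the angle $\vartheta$. Define

$$f_i(\vartheta,s)=\sqrt{1+\|s\|^2}+\frac{\langle O_\vartheta u_i,s\rangle}{\sqrt{1+\|s\|^2}}.$$

These functions are analytic, and each of their derivatives of positive order is bounded. Since $\sum_iu_i=0$, the average is $f=\sqrt{1+\|s\|^2}$, which is convex.

At $s=0$ we have $\nabla f_j=(0,O_\vartheta u_j)$ and $\partial_\vartheta\nabla f_i=(0,O_{\vartheta+\pi/2}u_i)$. The $\vartheta$-component of $\beta$ is therefore

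$$\beta_\vartheta(\vartheta,0)=\frac1n\sum_{i,j}K_{ij}(p_iq_j-q_ip_j)=\frac1n\,p^T(K-K^T)q=:\nu\ne0.$$

Since $\beta$ is Lipschitz, there is $s_0>0$ such that $|\beta_\vartheta|\ge|\nu|/2$ whenever $\|s\|\le s_0$. In that region, (5) and $\partial_\vartheta f=0$ give $\|v_\alpha\|\ge\alpha|\nu|/4$ for small $\alpha$. Outside it, $\|\nabla f\|$ is bounded away from zero. Hence

$$\|v_\alpha(x)\|\ge c\alpha\qquad\text{for all }x\in\mathbb R^3.$$

By (11), (12) and (20), on every sample path,

$$c\alpha^2\le\alpha\|g(t)\|+\alpha\|r(t)\|\le C\big(\|U(t+1)\|+\|E(t)\|+\|P(t)\|\big).\tag{25}$$

By (14), $\|U(t)\|_*$ is bounded. Thus $\|\Delta W(t)\|_*$ is bounded, $\|W(t)\|_*\le Ct$, and $\sum_t\mathbb E\|P(t)\|^2\le C$ by (18). Square (25), take expectations, sum, and use (9):

$$c\alpha^4T\le C+C\sum_{t\le T+1}\mathbb E\|Q(t)\|^2.$$

This proves the claim. ∎

## D Proof of Theorem 5.4: Drift along Minimizers

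Choose a compact tubular neighborhood $\mathcal N$ of $\mathcal M$ on which the nearest-point projection $\pi$ is smooth. Put $\ell(x)=\|x-\pi(x)\|$ and $e(x)=f(x)-f(\theta_0)$. Taylor expansion gives

$$\nabla f(x)=\nabla^2f(\pi(x))(x-\pi(x))+O(\ell^2),\qquad\pi'(x)=\Pi_{\pi(x)}+O(\ell).$$

On $\mathcal M$, the Hessian is positive definite in the normal directions and its range is normal. After shrinking $\mathcal N$, the three quantities $\ell^2$, $e$ and $\|\nabla f\|^2$ are therefore within constant factors of each other on $\mathcal N$. Moreover, $\|\pi'\nabla f\|\le C\|\nabla f\|^2$ and $\pi'\beta=V\circ\pi+O(\|\nabla f\|)$.

Write $\theta_t=\pi(\bar x(t))$. By (5), whenever $\bar x(t)\in\mathcal N$,

$$\pi'(\bar x(t))\,g(t)=-\alpha V(\theta_t)+O\big(\|\nabla f(\bar x(t))\|^2+\alpha^2+\|r(t)\|\big).\tag{26}$$

**Part (a).** Constants may now depend on $\tau_1$. Let $T=\lfloor\tau_1/\alpha^2\rfloor$, so that $\mathcal G_T\le C/\alpha$ by (23). Put $\eta=\alpha\sum_{t\le T}\|r(t)\|$. By (14) and Cauchy–Schwarz,

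$$\mathbb E\eta\le C\alpha+C\alpha^2\sqrt{T\mathcal G_T}\le C\sqrt\alpha.$$

We work on the event $\eta\le\alpha^{1/4}$, whose probability tends to one. Since $\|r(t)\|\le2D$, we also have $\alpha\sum_{t\le T}\|r(t)\|^2\le2D\eta$.

Fix a small $\varepsilon>0$. Choose $s_\varepsilon>0$ so that the gradient flow at time $s_\varepsilon$ is within $\varepsilon/2$ of $\theta_0$, and put $t_0=\lceil s_\varepsilon/\alpha\rceil$. By (11) and (12),

$$\bar x(t+1)=\bar x(t)-\alpha\nabla f(\bar x(t))+O(\alpha^2+\alpha\|r(t)\|).$$

The errors up to time $t_0$ sum to $o(1)$. By the discrete Gronwall inequality, $\bar x$ follows the gradient flow to within $o(1)$ until then. In particular, $\|\bar x(t_0)-\theta_0\|\le\varepsilon$ for small $\alpha$.

For $t_0\le t\le T$ and small $\alpha$, summing (13) with $F=f$ gives

$$e(\bar x(t))+\frac\alpha2\sum_{s=t_0}^{t-1}\|\nabla f(\bar x(s))\|^2\le C(\varepsilon^2+\eta+\alpha^3T)\le C\varepsilon^2.\tag{27}$$

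Each step has length at most $\alpha D$. By induction, $\bar x(t)$ therefore stays in $\mathcal N$, with $\ell(\bar x(t))\le C\varepsilon$ and $e(\bar x(t))\ge0$.

Now expand $\pi(\bar x(t)-\alpha g(t))$. The remainder is $O(\alpha^2\|g(t)\|^2)$, and $\|g\|\le\|\nabla f\|+C\alpha+\|r\|$. So (26) gives

$$\theta_{t+1}=\theta_t+\alpha^2V(\theta_t)+O\big(\alpha\|\nabla f(\bar x(t))\|^2+\alpha^3+\alpha\|r(t)\|\big).$$

By (27), these errors sum to at most $C\varepsilon^2$. Also $\alpha^2t_0\to0$. A second application of Gronwall's inequality gives $\|\theta_t-\theta(\alpha^2t)\|\le C\varepsilon$ for $t_0\le t\le T$.

Finally, $\|z_i(t)-\bar x(t)\|\le C\alpha+\|R(t)\|$, and by (21),

$$\sum_{t=t_0}^T\mathbb E\|R(t)\|^2\le C\rho^{t_0}+C\alpha^2\mathcal G_T\to0.$$

The constants $C$ do not depend on $\varepsilon$, which was arbitrary. This proves (a).

**Part (b).** For a sure quantizer, (14) gives $\|r(t)\|\le C(\rho^t+\alpha)$ on every path. So the argument above up to time $t_0$ holds on every path. For small $\alpha$ we have $\rho^{t_0}\le\alpha$. If $t\ge t_0$ and $\bar x(t)\in\mathcal N$, then (13) gives

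$$e(\bar x(t+1))\le(1-c\alpha)\,e(\bar x(t))+C\alpha^3.$$

By induction, $\bar x(t)$ stays within $C\varepsilon$ of $\mathcal M$ forever, and $e(\bar x(t))\le C\alpha^2$ for all large $t$. This step does not use the hypothesis on $V$.

For large $t$, it follows that $\ell(\bar x(t))$, $\|\nabla f(\bar x(t))\|$ and $\|g(t)\|$ are at most $C\alpha$. Using (14) again, $\|U(t)\|+\|r(t)\|\le C\alpha^2$ for large $t$. This gives the upper bound in (7).

Equation (26) now reads $\pi'(\bar x(t))g(t)=-\alpha V(\theta_t)+O(\alpha^2)$. Since $\min_{\mathcal M}\|V\|>0$, we get $\|g(t)\|\ge c\alpha$. Both lower bounds follow from (11) and the pathwise form of (9). ∎

## E Proof of Theorem 5.5: Principal Component Analysis

**The minimum manifold.** By the Eckart–Young theorem, the global minimizers are the matrices $\Theta$ for which $\Theta\Theta^T$ is the rank-$k$ truncation of $\bar M$. These are the matrices $\Theta_0O$ with $O$ orthogonal. Let $\mathcal M=\Theta_0\,SO(k)$.

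For $\Theta\in\mathcal M$, write a direction as $H=\Theta Y+H_\perp$ with $\Theta^TH_\perp=0$. Then

$$\begin{aligned}
\nabla^2f(\Theta)[H,H]&=\tfrac12\|H\Theta^T+\Theta H^T\|_F^2+\langle\Theta\Theta^T-\bar M,HH^T\rangle\\
&\ge\tfrac12\|\Theta(Y+Y^T)\Theta^T\|_F^2+(\mu_k-\mu_{k+1})\|H_\perp\|_F^2.
\end{aligned}$$

So the kernel of the Hessian is the tangent space $\{\Theta Y:Y^T=-Y\}$, and $\mathcal M$ is a minimum manifold.

**Removing Assumption 3.** Multiply each $f_i$ by a smooth compactly supported cutoff that equals one on a large ball. The new losses satisfy Assumption 3, with some $L$ and $D$. We show that the run never leaves the ball.

From (16), $\omega\Gamma<1$ and the sure error bound, we get $\sup_t\|U(t)\|\le C'(1+\alpha D)$. Here and below, $C'$ depends only on $A$, $\omega$ and the initial state. Applying $I-\phi\mathbf 1^T$ to (15) gives a bound of the same form for $\|X(t)-n\phi\bar x(t)\|$. By (2) and (10),

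$$\|Z(t)\|\le C'\big(1+\alpha D+\|\bar x(t)\|\big).$$

Let $\varrho$ bound the norms of all points of $\mathcal M$ and of the gradient-flow trajectory. Choose the ball with radius greater than $(C'+1)(\varrho+3)$. For small $\alpha$ we have $\alpha D\le1$, and the proof of Theorem 5.4(b) shows that $\|\bar x(t)\|\le\varrho+1$ for all $t$. Thus every $z_i(t)$ lies inside the ball. The runs with and without the cutoff coincide, so Theorem 5.4 applies.

**The drift.** On $\mathcal M$ we have $\nabla f_j(\Theta)=-N_j\Theta$ and $\nabla^2f_i(\Theta)H=\nabla^2f(\Theta)H-N_iH$. The term $\nabla^2f(\Theta)H$ is normal to $\mathcal M$. Hence

$$V(\Theta)=\Pi_\Theta(\Xi\Theta),\qquad\Xi=\frac1n\sum_{i,j}K_{ij}N_iN_j.$$

This projection equals $\Theta\,\Omega(\Theta)$, where $\Omega(\Theta)$ is the skew-symmetric matrix for which $\Theta^T(\Xi\Theta-\Theta\,\Omega(\Theta))$ is symmetric. At $\Theta_0$ this condition is (8). Its solution is unique because $\Theta_0^T\Theta_0$ is positive definite.

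Uniqueness also gives $\Omega(\Theta_0O)=O^T\Omega O$ for every orthogonal $O$. Consequently $\Theta_0e^{\tau\Omega}$ solves $\theta'=V(\theta)$. Moreover, $V$ vanishes either at all global minimizers or at none.

**Genericity.** If $K$ is symmetric, the right side of (8) is zero. Otherwise, fix $\bar M$ and $\Theta_0$. The right side of (8) is then a polynomial on the linear space of symmetric tuples $(N_i)$ with $\sum_iN_i=0$.

Since $k\ge2$, there are non-commuting symmetric matrices $S_1,S_2$ supported on the range of $\Theta_0$. Take $N_i=p_iS_1+q_iS_2$, with $p,q$ from Proposition 2.2. The polynomial then takes the value

$$\tfrac1n\,p^T(K-K^T)q\ \,\Theta_0^T(S_1S_2-S_2S_1)\Theta_0\ne0.$$

Its zero set therefore has measure zero. Since $\mu_k>\mu_{k+1}$ for almost every $\bar M$, Fubini's theorem shows that $\Omega\ne0$ for almost every $(M_1,\dots,M_n)$. Theorem 5.4(b) then gives (7). ∎
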